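\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbf{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Eb}{\mathbf{E}_\beta}
\newcommand{\X}{\mathcal{X}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Fk}{\mathfrak{F}_k}
\newcommand{\Lt}{\widetilde{L}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cn}[2]{\|#1\|_{(#2)}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\viol}{viol}

\title{Closed-Loop Performance Bounds for Controllers\\ Extracted from Moment Relaxations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
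\maketitle

\begin{abstract}
We consider discounted optimal control problems with polynomial data and ask how to turn a solution of the $k$-th moment (Lasserre) relaxation into a controller. The relaxations give convergent lower bounds, but the standard extraction rules have no closed-loop guarantee and can fail at every order. We round \emph{every} feasible point of the relaxation to an explicit randomized controller that does not depend on the cost. For regular constraints, the closed-loop moments match the given pseudo-moments up to $\mathcal{O}(k^{-\min\{1,\beta/\Lambda\}})$, with an extra logarithm when $\beta=\Lambda$. Here $\beta$ is the discount rate and $\Lambda$ is the expansion rate of the dynamics. This accuracy is optimal, including the logarithm. Under an inward-pointing condition, state constraints are enforced exactly, still at a polynomial rate. For a given cost we also obtain a nearly optimal deterministic stationary state feedback. No convexity, uniqueness of optimal trajectories, or regularity of the value function is assumed.
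\end{abstract}

\section{Introduction}

A nonlinear optimal control problem can be relaxed to a linear program (LP) over occupancy measures~\cite{Vinter}. When the dynamics, cost and constraints are polynomial, this LP is approximated by a hierarchy of semidefinite programs whose variables are the moments of the measure up to degree $2k$~\cite{LHPT}. The approach is global, needs no initial guess, and accommodates state and integral constraints.

What the hierarchy delivers, however, is a lower bound. Its solution is a vector of \emph{pseudo-moments}, which need not come from any measure, let alone from a controlled trajectory. The problem of extracting a controller from this solution goes back to~\cite{HLS}, and two families of methods have been developed.

The first acts greedily with respect to the polynomial returned by the dual program~\cite{HLS,KSML}. Its quality is assessed afterwards, by simulation. Jones and Peet~\cite{JP} draw attention to the lack of a guarantee and bound the loss by the $W^{1,\infty}$ distance between the polynomial and the value function. The convergence they establish for the hierarchy is in $L^1$, which does not control that distance.

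The second family works with the pseudo-moments. One can fit a polynomial feedback by solving a linear system~\cite{MVTT,KHJ14,ZMV}. The convergence results for this rule integrate the feedback against measures attached to the relaxation, and do not bound its cost in closed loop. One can also reconstruct the graph of a trajectory~\cite{CDH,Marx}, provided the moments describe a single graph. To our knowledge, it has remained open whether the solution of a finite relaxation can be converted into an admissible controller whose loss provably vanishes as $k$ grows.

\textbf{Contributions.} We answer this question affirmatively, with rates. Our starting point is the analysis of learning from demonstrations by Kamoutsi, Banjac and Lygeros~\cite{KBL}. They extract a policy from a primal variable that violates the flow constraints, and evaluate it by testing those constraints against the value function \emph{of the extracted policy}. The argument applies to all costs at once. We show that it can be carried out for pseudo-moments if the extracted policy drives an auxiliary state inside the controller.

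This gives a rounding algorithm whose closed loop reproduces the low-order pseudo-moments of any feasible point (Theorem~\ref{th:main}). A guard that pauses the auxiliary state enforces state constraints exactly (Theorem~\ref{th:guard}). Since the algorithm never sees the cost, it also covers minimax objectives (Corollary~\ref{cor:minimax}). For a single cost, both the memory and the randomization of the controller can be removed (Theorem~\ref{th:feedback}). Finally, no procedure can match pseudo-moments more accurately than Theorem~\ref{th:main} in the worst case (Theorem~\ref{th:lower}).

\textbf{Related works.} Quantitative results for the control hierarchy have concerned its optimal value. For value functions with Lipschitz gradient, \cite{KHJ17} proves the rate $\mathcal{O}(1/\log\log k)$. This is improved in~\cite{STL} to $\mathcal{O}(1/\log k)$, and to a polynomial rate under further conditions. Neither result yields a controller. The method of~\cite{KHJ16} does yield rational controllers for input-affine systems, but it solves a different hierarchy, which restricts the LP to polynomial densities.

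Several of our tools are classical. Sum-of-squares kernels underlie degree bounds in static polynomial optimization~\cite{FF,GKV}; see~\cite{Blom,ZG} for recent bounds, the latter by way of analytic sums of squares. Mollifying a density together with its flux is the usual route to the superposition principle~\cite[Ch.~8]{AGS}. Controllers with an auxiliary state, called a \emph{guide}, are due to Krasovskii and Subbotin~\cite{KS}. Delaying an input while an inward control acts is an idea of Soner~\cite{Soner}, and our passage to a stationary feedback is policy switching~\cite{CGC}. What is new is the construction of a guide from finitely many pseudo-moments, and the resulting closed-loop bounds.

\section{Preliminaries and Problem Setup}

\subsection{Basic Definitions and Notations}
States are $x\in\R^n$, actions are $a\in\R^m$, and $y=(x,a)\in\R^N$ with $N=n+m$. We write $\ip{\mu}{\varphi}=\int\varphi\,d\mu$, $t_-=\max\{-t,0\}$ and $\sinc t=\sin(t)/t$. For a discount rate $\beta>0$ and a random process $H$, we set
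\[
\Eb[H]\triangleq\E\int_0^\infty\beta e^{-\beta t}H(t)\,dt .
\]
Constants denoted by $C$ or hidden in $\mathcal{O}(\cdot)$ may depend on the dynamics, the constraints, $\beta$, the cost polynomials under consideration, and the integers $d,q$ introduced below. They do not depend on the order $k$, the pseudo-moments, or the initial distribution. The same holds for the threshold in the phrase ``for large $k$''.

\subsection{Polynomial Optimal Control}
The sets $\X=\{x\mid g_i(x)\ge0\ \forall i\}$ and $\A=\{a\mid h_j(a)\ge0\ \forall j\}$ are nonempty and defined by finitely many polynomials. Let $\Y=\X\times\A$. The truncated quadratic module $Q_k$ consists of the polynomials $s_0+\sum_is_ig_i+\sum_js_j'h_j$, where the multipliers are sums of squares in $y$ and each summand has degree at most $2k$. Throughout we make the usual Archimedean assumption, in rescaled form.

\begin{assumption}\label{as:arch}
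There is a $k_0$ such that $1-y_i^2\in Q_{k_0}$ for $i=1,\dots,N$.
\end{assumption}

Let $\mathcal{G}$ be the list of all the polynomials $g_i$, $h_j$ and $1-y_i^2$, and let $\viol(\zeta)=\max_{g\in\mathcal{G}}g(\zeta)_-$. There is a $\theta\in(0,1]$ such that
\begin{equation}\label{eq:loj}
\dist(\zeta,\Y)\le C\big(\viol(\zeta)^\theta+\viol(\zeta)\big),\qquad\zeta\in\R^N .
\end{equation}
On $[-2,2]^N$ this is the {\L}ojasiewicz inequality~\cite[Cor.~2.6.7]{BCR}, and outside it follows from $\viol(\zeta)\ge\|\zeta\|_\infty$. We call the constraints \emph{regular} if $\theta=1$ is possible. Examples are balls, polytopes, and descriptions satisfying the Mangasarian--Fromovitz condition.

For a polynomial $p$, we denote by $\bar p$ a fixed bounded Lipschitz function on $\R^N$ that equals $p$ on $\Y$. Given a polynomial vector field $f$ and a probability measure $\nu_0$ on $\X$, the plant is
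\[
\dot x(t)=\bar f(x(t),a(t)),\qquad x(0)=x_0\sim\nu_0 .
\]
The extension matters only for trajectories that leave $\X$. We fix an integer $d\ge2$ bounding the degrees of $f$, of the members of $\mathcal{G}$, and of all costs of interest.

A \emph{controller} $\pi$ is a possibly randomized causal rule that produces a measurable input with values in $\A$. Its \emph{occupancy measure} is given by $\ip{\mu_\pi}{\varphi}=\Eb[\varphi(x,a)]$. It is \emph{admissible} if almost surely $x(t)\in\X$ for all $t$. We call $\X$ \emph{invariant} if no input can steer a point of $\X$ out of $\X$. For a polynomial cost $c$, the optimal value is
\[
\rho_c^\star\triangleq\inf\{\ip{\mu_\pi}{c}\mid\pi\text{ admissible}\}.
\]

An \emph{expansion rate} is a number $\Lambda\ge0$ such that
\begin{equation}\label{eq:osl}
\ip{\bar f(x,a)-\bar f(x',a)}{x-x'}\le\Lambda|x-x'|^2
\end{equation}
for all $a\in\A$ and all $x,x'$ in, or reachable from, $\X$. The Lipschitz constant of $\bar f$ always qualifies. Our rates are expressed through
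\[
\chi_\Lambda(\varepsilon)\triangleq
\begin{cases}
\varepsilon,&\Lambda<\beta,\\
\varepsilon\log(1/\varepsilon),&\Lambda=\beta,\\
\varepsilon^{\beta/\Lambda},&\Lambda>\beta.
\end{cases}
\]

\subsection{Technique Overview}
In a finite Markov decision process, normalizing a state-action distribution $\mu$ gives a policy. The occupancy measure of that policy differs from $\mu$ by at most the $\ell_1$ violation of the flow constraints~\cite[Lemma~3]{KBL}. If the constraints are imposed only against a few features, then~\cite{KBL} requires either that the features approximate the value function of the extracted policy, or a coherence assumption. Our features are polynomials, and neither property is available. The value function of a feedback can be discontinuous, and pseudo-moments do not even define a distribution.

In Section~\ref{sec:smooth} we apply the pseudo-moments to translates of a squared band-limited kernel. This produces a positive density that satisfies a flow equation \emph{pointwise}, up to a small error, for a modified vector field $F$. The equation can therefore be tested against value functions of $F$, however rough they are. It follows that a guide moving along $F$ has almost exactly the smoothed density as its occupancy measure.

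In Section~\ref{sec:alg} the guide chooses the actions and the plant executes them. The field $F$ has a large Lipschitz constant, but this does no harm. Plant and guide receive the same input, so they separate at the rate $\Lambda$ of the plant, which is independent of $k$.

\section{The Convex Optimization View}\label{sec:convex}

Let $T^*v\triangleq v-\beta^{-1}f\cdot\nabla v$. The feasible set $\Fk$ of the $k$-th moment relaxation consists of the linear functionals $L$, on polynomials in $y$ of degree at most $2k$, such that
\begin{equation}\label{eq:relax}
L\ge0\text{ on }Q_k,\qquad L(T^*v)=\ip{\nu_0}{v}\quad\text{for all }v\in\R[x]\text{ with }\deg v\le2k-d .
\end{equation}
Taking $v=1$ gives $L(1)=1$. Integrating $\frac{d}{dt}e^{-\beta t}v(x(t))$ shows that the occupancy measure of every admissible controller defines an element of $\Fk$. Hence $\inf_{L\in\Fk}L(c)\le\rho_c^\star$. The dual program maximizes $\ip{\nu_0}{v}$ over the same polynomials $v$, subject to $c-T^*v\in Q_k$.

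The \emph{greedy rule} plays a minimizer of $(c-T^*v)(x,\cdot)$. The \emph{moment-fitting rule} plays the polynomial $u(x)$ of degree at most $k$ obtained by solving $L(u(x)x^\alpha)=L(ax^\alpha)$, $|\alpha|\le k$, with a pseudo-inverse. An elementary example shows that neither rule can answer our question in general. The proof is in Appendix~\ref{A}.

\begin{proposition}\label{pr:fail}
Let $g=1-x^2$, $h=1-a^2$, $f=a(1-x^2)$, $c=a^2-10x^2$, $\beta=1$ and $\nu_0=\delta_0$. For every $k\ge2$, there are a primal optimizer and dual solutions arbitrarily close to optimal for which the moment-fitting rule and the greedy rule, respectively, have cost larger than $\rho_c^\star+1$.
\end{proposition}

\section{A Smoothed Primal Solution}\label{sec:smooth}

Fix $L\in\Fk$ and an even integer $q\ge d$. We use the parameters
\[
r=\frac{dq}{2}+2,\qquad\sigma=\frac{100\,rN}{k},\qquad\eta=k^{-q},\qquad\Delta=k^{-7(n+q+2)},\qquad\varepsilon=k^{-\theta}.
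\]
Let $J$ and $w$ be the product probability densities
\[
J(\zeta)\propto\prod_i\sinc^{2r}(\zeta_i/\sigma),\qquad w(\zeta)\propto\prod_i(1+\zeta_i^2)^{1-r},
\]
whose dimension is that of their argument. We extend $L$ to power series $\varphi=\sum_\alpha\varphi_\alpha y^\alpha$ by truncation, that is, $\Lt(\varphi)\triangleq\sum_{|\alpha|\le k}\varphi_\alpha L(y^\alpha)$. For $\zeta=(z,b)\in\R^n\times\R^m$ and a polynomial $p$, define
\begin{equation}\label{eq:def}
\begin{aligned}
[p](\zeta)&\triangleq\Lt\big(p(y)J(\zeta-y)\big),&\mu(\zeta)&\triangleq[1](\zeta)+2\eta w(\zeta),\\
\Phi(z)&\triangleq\Lt\big(f(y)J(z-x)\big),&\rho(z)&\triangleq\Lt\big(J(z-x)\big)+2\eta w(z).
\end{aligned}
\end{equation}
Here $\Lt$ acts on $y=(x,a)$, so all four quantities are explicit affine functions of the pseudo-moments. We think of $\rho$ as a state density and of $\Phi$ as its flux, and we set $F\triangleq\Phi/\rho$. The proofs for this section are in Appendices~\ref{B} and~\ref{C}.

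\begin{proposition}\label{pr:smooth}
For large $k$, the following hold.
\begin{enumerate}
\item[(a)] $\mu\ge\eta w$, $\int\mu=1+2\eta$, $\int\mu(z,b)\,db=\rho(z)$ and $\int[f](z,b)\,db=\Phi(z)$.
\item[(b)] $\int\dist(\zeta,\Y)^q\mu(\zeta)\,d\zeta\le C\varepsilon^q$.
\item[(c)] If $\deg p\le d$, then $\int[p]=L(p)$ and $\int|[p]-\bar p\mu|\le C\varepsilon$.
\item[(d)] $|\rho+\beta^{-1}\dv\Phi-\nu_0*J|\le3\eta w$ on $\R^n$.
\item[(e)] $|F|\le C$ and $\mu\le Ck^Nw$. With $K\triangleq k^{2(n+q+2)}$, the derivatives of order at most two of $F$ are bounded by $CK$, and those of $\rho$ and $\Phi$ by $CKw$.
\end{enumerate}
\end{proposition}

\subsection{From Pseudo-Moments to Approximate Trajectories}
Draw $S\sim J$ in $\R^n$ independently of $x_0$. The guide and its actions are
\begin{equation}\label{eq:guide}
z_0=x_0+S,\qquad z_{l+1}=z_l+\Delta F(z_l),\qquad\tilde b_l\sim\frac{\mu(z_l,\cdot)}{\rho(z_l)},\qquad b_l=\Pi_\A(\tilde b_l).
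\end{equation}
The $\tilde b_l$ are independent given $(x_0,z_0)$, and $\Pi_\A$ is a Borel choice of nearest point in $\A$. We write $z(t)=z_l$ and $b(t)=b_l$ for $t\in[l\Delta,(l+1)\Delta)$. The next lemma is our counterpart of~\cite[Lemmas~2--3]{KBL}. It asks for no continuity of the test function.

\begin{lemma}\label{le:occ}
For large $k$ and every Borel $\varphi$ with $|\varphi(z)|\le(1+|z|)^q$, we have $\big|\Eb[\varphi(z)]-\int\varphi\rho\big|\le C\eta$.
\end{lemma}

To measure how far $(z,b)$ is from an admissible trajectory, define
\begin{equation}\label{eq:defect}
\xi(t)\triangleq x_0+\int_0^t\bar f(z(s),b(s))\,ds,\qquad D(t)\triangleq|z(t)-\xi(t)|+\dist(z(t),\X),
\end{equation}
and $D^*(t)\triangleq\sup_{s\le t}D(s)$.

\begin{proposition}\label{pr:traj}
For large $k$ and every polynomial $p$ of degree at most $d$,
\[
\big|\Eb[\bar p(z,b)]-L(p)\big|\le C\varepsilon,\qquad\Eb[D]\le C\varepsilon,\qquad\Eb[D^*]\le C\varepsilon^{q/(q+1)} .
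\]
\end{proposition}

\section{Algorithm and Finite-Degree Analysis}\label{sec:alg}

\subsection{Guided Rounding Algorithm}
Exact satisfaction of state constraints needs a hypothesis. For $\X=\{0\}$, $\A=\{-1,1\}$ and $f=a$, the uniform measure on $\Y$ is feasible for every relaxation, yet no controller is admissible. When $\X$ is not invariant, we use the classical condition of~\cite{Soner}, in its form for several constraints.

\begin{assumption}[Inward pointing]\label{as:in}
For each $x\in\X$ there is an $a\in\A$ such that $\nabla g_i(x)\cdot f(x,a)>0$ for all $i$ with $g_i(x)=0$.
\end{assumption}

Under Assumption~\ref{as:in} there are $\lambda>0$ and a finitely valued Borel map $a_{\rm in}\colon\X\to\A$ such that
\begin{equation}\label{eq:backup}
\nabla g_i(x')\cdot\bar f(x',a_{\rm in}(x))\ge\lambda\qquad\text{whenever }x\in\X,\ g_i(x)\le\lambda,\ |x'-x|\le\lambda .
\end{equation}
Indeed, each point of $\X$ is the center of a ball on which, with a positive margin, one action increases all constraints active at the center and the other constraints stay positive. Cover $\X$ by finitely many of the balls of half the radius, and take $\lambda$ smaller than all their radii and margins.

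\begin{algorithm}[h]
\caption{Guided Rounding}\label{alg}
\begin{algorithmic}[1]
\STATE {\bfseries Input:} pseudo-moments $L\in\Fk$, even integer $q\ge d$, guard on or off
\STATE Form $\mu$, $\rho$ and $F$ from~\eqref{eq:def}
\STATE Observe $x_0$, sample $S\sim J$, and set $z=x_0+S$
\FOR{$j=0,1,2,\dots$}
\STATE Observe $x=x(j\Delta)$
\IF{the guard is on and $\min_ig_i(x)\le1/k$}
\STATE Set $a=a_{\rm in}(x)$ \quad\texttt{// backup period: the guide waits}
\ELSE
\STATE Sample $\tilde b\sim\mu(z,\cdot)/\rho(z)$ and set $a=\Pi_\A(\tilde b)$ \quad\texttt{// normal period}
\STATE Update $z\leftarrow z+\Delta F(z)$
\ENDIF
\STATE Apply $a$ on $[j\Delta,(j+1)\Delta)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

We denote the controller of Algorithm~\ref{alg} by $\pi_L$. Its input is piecewise constant with values in $\A$, even if $\A$ is nonconvex. Evaluating~\eqref{eq:def} requires at most $(k+1)^N$ pseudo-moments and the first $k$ derivatives of $\sinc^{2r}$ at $N$ points. Since $\eta w\le\mu\le Ck^Nw$, line 9 can be carried out by rejection sampling from $w$. For a fixed problem, one unit of time therefore costs $k^{\mathcal{O}(N+q)}$ expected real operations, elementary random draws and projections onto $\A$.

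\subsection{Performance Bounds}
The following two theorems are proved in Appendix~\ref{D}.

\begin{theorem}\label{th:main}
Let $\Lambda$ be an expansion rate, and run Algorithm~\ref{alg} with the guard off. For large $k$, every $\nu_0$, every $L\in\Fk$ and every polynomial $p$ of degree at most $d$,
\[
\big|\ip{\mu_{\pi_L}}{\bar p}-L(p)\big|+\Eb\big[\min\{1,\dist(x,\X)\}\big]\le C\chi_\Lambda(k^{-\theta}).
\]
If $\X$ is invariant, then $\pi_L$ is admissible.
\end{theorem}

\begin{theorem}\label{th:guard}
Let Assumption~\ref{as:in} hold. There is a $\Lambda'>0$, depending only on the dynamics and the constraints, with the following property. Fix $0<\alpha<\theta\min\{1,\beta/\Lambda'\}$, and run Algorithm~\ref{alg} with the guard on and with $q$ large enough in terms of $\alpha$. For large $k$, every $\nu_0$ and every $L\in\Fk$, the controller $\pi_L$ is admissible, and
\[
\big|\ip{\mu_{\pi_L}}{p}-L(p)\big|\le Ck^{-\alpha}\qquad\text{for every polynomial $p$ of degree at most $d$.}
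\]
\end{theorem}

From now on, let $\varepsilon_k=\chi_\Lambda(k^{-\theta})$ if $\X$ is invariant and the guard is off, and let $\varepsilon_k=k^{-\alpha}$ in the setting of Theorem~\ref{th:guard}. We call these the two \emph{admissible cases}.

\begin{corollary}\label{cor:minimax}
In either admissible case, let $c_1,\dots,c_{n_c}$ be polynomials of degree at most $d$, and let $e_1,\dots,e_{n_c}\in\R$. If $k$ is large and $L$ minimizes $\max_i(L(c_i)-e_i)$ over $\Fk$ to within $1/k$, then
\[
\max_i\big(\ip{\mu_{\pi_L}}{c_i}-e_i\big)\le\inf_{\pi\text{ admissible}}\max_i\big(\ip{\mu_\pi}{c_i}-e_i\big)+C\varepsilon_k .
\]
\end{corollary}

This follows because every admissible controller defines a point of $\Fk$. For one cost it reads $\ip{\mu_{\pi_L}}{c}\le\rho_c^\star+C\varepsilon_k$, and the same argument shows that the relaxation certifies the controller to within $C\varepsilon_k$. When the $e_i$ are the feature expectations of an expert, the objective is that of apprenticeship learning~\cite{KBL}.

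\subsection{A Stationary State Feedback}
The controller $\pi_L$ has memory and is randomized. For a single cost $c$, both features can be removed. For a sequence $\mathbf{b}=(b_0,b_1,\dots)$ in $\A$ and $x\in\X$, let $V(x,\mathbf{b})$ be the discounted cost of the loop in Algorithm~\ref{alg}, started at $x$, when the normal periods use the entries of $\mathbf{b}$ in order.

We build a library $\mathcal{B}$ offline. For a confidence level $\delta\in(0,1)$, draw $k^{n+1}\lceil\log_2(1/\delta)\rceil$ independent points $z_0\sim w$. From each, generate a sequence $(b_l)$ by the recursion in~\eqref{eq:guide}, and replace the entries with $l\Delta\ge\beta^{-1}\log k$ by one fixed action. Let $\mathcal{B}$ be the finite set of these sequences and all their left shifts. At state $x$, the feedback $\hat a$ selects the first minimizer of $V(x,\cdot)$ over $\mathcal{B}$, in a fixed order, and plays the first action of that run for one period. Evaluating $\hat a$ thus requires simulating the members of the library. The proof of the next result is in Appendix~\ref{E}.

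\begin{theorem}\label{th:feedback}
In either admissible case, let $k$ be large and let $L$ minimize $L(c)$ over $\Fk$ to within $1/k$. The deterministic stationary sample-and-hold feedback $\hat a\colon\X\to\A$ keeps every initial state of $\X$ in $\X$. With probability at least $1-\delta$ over the library,
\[
\ip{\mu_{\hat a}}{c}\le\rho_c^\star+C\varepsilon_k .
\]
\end{theorem}

\subsection{Optimality of the Rounding Error}
The constant in Theorem~\ref{th:main} is uniform in $\nu_0$ and $L$. For regular constraints, no other procedure has a better uniform guarantee, in any of the three regimes of $\chi_\Lambda$. The proof is in Appendix~\ref{F}.

\begin{theorem}\label{th:lower}
Let $\beta,\Lambda>0$, $g=1-x^2$, $h=1-a^2$, $f=\Lambda x(1-x^2)$ and $c=ax$. Then $\theta=1$, the set $\X$ is invariant, and $\Lambda$ is an expansion rate. For every large $k$ there are $\nu_0$ and $L\in\Fk$ such that every controller $\pi$ satisfies
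\[
\ip{\mu_\pi}{c}-L(c)\ge C^{-1}\chi_\Lambda(1/k).
\]
\end{theorem}

Theorem~\ref{th:lower} concerns the distance to the pseudo-moments. It does not exclude a smaller loss relative to $\rho_c^\star$, or a faster rate for a particular $\nu_0$. Appendix~\ref{G} lists the remaining limitations.

\begin{thebibliography}{99}
\bibitem{AGS} L.~Ambrosio, N.~Gigli and G.~Savar\'e. \emph{Gradient Flows in Metric Spaces and in the Space of Probability Measures}. Birkh\"auser, 2008.
\bibitem{Blom} A.~Taveira Blomenhofer, S.~Gribling, D.~Henrion, M.~Korda, P.~Kumar, V.~Magron, L.~Slot, L.~F. Vargas and J.~Vera. Optimal degree bounds for sum-of-squares representations. arXiv:2610.24638, 2026.
\bibitem{BCR} J.~Bochnak, M.~Coste and M.-F. Roy. \emph{Real Algebraic Geometry}. Springer, 1998.
\bibitem{CGC} H.~S. Chang, R.~Givan and E.~K.~P. Chong. Parallel rollout for online solution of partially observable Markov decision processes. \emph{Discrete Event Dynamic Systems}, 14, 2004.
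\bibitem{CDH} M.~Claeys, J.~Daafouz and D.~Henrion. Modal occupation measures and LMI relaxations for nonlinear switched systems control. arXiv:1404.4699, 2014.
\bibitem{FF} K.~Fang and H.~Fawzi. The sum-of-squares hierarchy on the sphere and applications in quantum information theory. \emph{Mathematical Programming}, 190, 2021.
\bibitem{GKV} S.~Gribling, E.~de Klerk and J.~C. Vera. Squared polynomial approximation kernels for the hypercube: improved error bounds and implications for Lasserre hierarchies. arXiv:2605.31496, 2026.
\bibitem{HLS} D.~Henrion, J.~B. Lasserre and C.~Savorgnan. Nonlinear optimal control synthesis via occupation measures. \emph{IEEE CDC}, 2008. arXiv:0803.1570.
\bibitem{JP} M.~Jones and M.~M. Peet. Polynomial approximation of value functions and nonlinear controller design with performance bounds. arXiv:2010.06828, 2020.
\bibitem{KBL} A.~Kamoutsi, G.~Banjac and J.~Lygeros. Efficient performance bounds for primal-dual reinforcement learning from demonstrations. \emph{ICML}, 2021. arXiv:2112.14004.
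\bibitem{KSML} A.~Kamoutsi, T.~Sutter, P.~Mohajerin Esfahani and J.~Lygeros. On infinite linear programming and the moment approach to deterministic infinite horizon discounted optimal control problems. arXiv:1703.09005, 2017.
\bibitem{KHJ14} M.~Korda, D.~Henrion and C.~N. Jones. Controller design and region of attraction estimation for nonlinear dynamical systems. arXiv:1310.2213, 2013.
\bibitem{KHJ16} M.~Korda, D.~Henrion and C.~N. Jones. Controller design and value function approximation for nonlinear dynamical systems. \emph{Automatica}, 67, 2016.
\bibitem{KHJ17} M.~Korda, D.~Henrion and C.~N. Jones. Convergence rates of moment-sum-of-squares hierarchies for optimal control problems. \emph{Systems \& Control Letters}, 100:1--5, 2017.
\bibitem{KS} N.~N. Krasovskii and A.~I. Subbotin. \emph{Game-Theoretical Control Problems}. Springer, 1988.
\bibitem{LHPT} J.~B. Lasserre, D.~Henrion, C.~Prieur and E.~Tr\'elat. Nonlinear optimal control via occupation measures and LMI relaxations. \emph{SIAM J. Control Optim.}, 47:1643--1666, 2008.
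\bibitem{MVTT} A.~Majumdar, R.~Vasudevan, M.~M. Tobenkin and R.~Tedrake. Convex optimization of nonlinear feedback controllers via occupation measures. \emph{Int. J. Robotics Research}, 33, 2014.
\bibitem{Marx} S.~Marx, E.~Pauwels, T.~Weisser, D.~Henrion and J.~B. Lasserre. Semi-algebraic approximation using Christoffel--Darboux kernel. \emph{Constructive Approximation}, 54, 2021.
\bibitem{STL} C.~Schlosser, M.~Tacchi and A.~Lazarev. Convergence rates for the moment-SoS hierarchy. arXiv:2402.00436, 2024.
\bibitem{Soner} H.~M. Soner. Optimal control with state-space constraint I. \emph{SIAM J. Control Optim.}, 24, 1986.
\bibitem{Vinter} R.~Vinter. Convex duality and nonlinear optimal control. \emph{SIAM J. Control Optim.}, 31:518--538, 1993.
\bibitem{ZMV} P.~Zhao, S.~Mohan and R.~Vasudevan. Control synthesis for nonlinear optimal control via convex relaxations. arXiv:1610.00394, 2016.
\bibitem{ZG} Y.~Zhao and T.~Gan. Sharp degree bounds for Putinar certificates in terms of the positivity margin via analytic sums of squares. arXiv:2610.26976, 2026.
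\end{thebibliography}

\appendix

\section{Proof of Proposition~\ref{pr:fail}}\label{A}
The input $a\equiv1$ gives $x(t)=\tanh t$, so $\rho_c^\star\le1-10e^{-1}\tanh^2(1)<-1$.

Since $1-x^2$ and $1-a^2$ are the generators, $0\le L(y^{2\alpha})\le1$ for $|\alpha|\le k$. By the Cauchy--Schwarz inequality all pseudo-moments lie in $[-1,1]$, so a primal optimizer exists. Both programs are invariant under $(x,a)\mapsto(-x,-a)$. Averaging gives an optimal $L$ that vanishes on monomials of odd total degree. It also turns any dual feasible $v$ into an even one with the same objective value.

For this $L$, the matrix $(L(x^{i+j}))_{i,j}$ is block diagonal with respect to parity, and $L(ax^j)=0$ for even $j$. The fitted polynomial $u$ is therefore odd. For even $v$, the greedy feedback is $\Pi_{[-1,1]}(-(1-x^2)v'(x)/2)$. Both feedbacks are locally Lipschitz and vanish at $0$. Hence the closed loop stays at the origin and has cost $0$.\qed

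\section{Proof of Proposition~\ref{pr:smooth}}\label{B}
For a power series with real coefficients, let $\cn{\varphi}{R}\triangleq\sum_\alpha|\varphi_\alpha|R^{|\alpha|}$. These norms are submultiplicative. Put $M=\lfloor k/4\rfloor$. We first show that $\Lt$ inherits the constraints~\eqref{eq:relax} up to exponentially small errors.

\begin{lemma}\label{le:trunc}
For large $k$, every $p\in Q_M$, and all power series $\varphi(y)$ and $v(x)$ with finite norms,
\[
|\Lt(\varphi)|\le\cn{\varphi}{1},\qquad
\Lt(p\varphi^2)\ge-2^{1-M}\cn{p}{1}\cn{\varphi}{2}^2,\qquad
|\Lt(T^*v)-\ip{\nu_0}{v}|\le CM2^{-M}\cn{v}{2}.
\]
\end{lemma}
\begin{proof}
We have $y^{2\alpha}(1-y_i^2)\in Q_k$ when $|\alpha|\le k-k_0$. By induction, $0\le L(y^{2\alpha})\le1$ for $|\alpha|\le\lceil k/2\rceil$. The Cauchy--Schwarz inequality gives $|L(y^\alpha)|\le1$ for $|\alpha|\le k$, which proves the first claim.

Let $\varphi_M$ be the Taylor polynomial of $\varphi$ of degree $M$, so that $\cn{\varphi-\varphi_M}{1}\le2^{-M}\cn{\varphi}{2}$. The polynomial $p\varphi_M^2$ lies in $Q_k$ and has degree at most $k$, so $\Lt(p\varphi_M^2)\ge0$. The second claim follows from the first and $\cn{\varphi^2-\varphi_M^2}{1}\le2^{1-M}\cn{\varphi}{2}^2$.

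Similarly, $\Lt(T^*v_M)=\ip{\nu_0}{v_M}$. Since $\X\subset[-1,1]^n$, both $|\ip{\nu_0}{v-v_M}|$ and $\cn{T^*(v-v_M)}{1}$ are at most $C\sum_{|\alpha|>M}|\alpha||v_\alpha|\le CM2^{-M}\cn{v}{2}$.
\end{proof}

Let $w_+(\zeta)\triangleq\prod_i(1+\zeta_i^2)^{-r}$ and $\rho_0(z)\triangleq\Lt(J(z-x))$. Note that $w_+\le Cw$, and that $w_+/w$ and $(1+|\zeta|)^{dq}w$ are integrable.

\begin{lemma}\label{le:kernel}
For large $k$ and every $p\in Q_M$,
\begin{gather}
[p](\zeta)\ge-e^{-k/20}\cn{p}{1}w_+(\zeta),\qquad
\Lt\big(p(y)J(z-x)\big)\ge-e^{-k/20}\cn{p}{1}w_+(z),\label{eq:K1}\\
|\rho_0+\beta^{-1}\dv\Phi-\nu_0*J|\le e^{-k/20}w_+ .\label{eq:K2}
\end{gather}
If $P(y,\zeta)$ is a polynomial of total degree at most $k$ and of degree at most $2r-2$ in each $\zeta_i$, then
\begin{equation}\label{eq:K3}
\int[P(\cdot,\zeta)](\zeta)\,d\zeta=L\big(\E_{S\sim J}P(y,y+S)\big).
\end{equation}
\end{lemma}
\begin{proof}
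For complex $u$ we have $|\sinc u|\le e^{|\mathrm{Im}\,u|}\min\{1,1/|u|\}$. Hence, for $\sigma\le1$, real $t$ and complex $|u|\le4$,
\[
|\sinc((t-u)/\sigma)|\le Ce^{4/\sigma}(1+t^2)^{-1/2}.
\]
Write $J(\zeta-y)=\kappa_\zeta(y)^2$, where $\kappa_\zeta$ is a real multiple of $\prod_i\sinc^r((\zeta_i-y_i)/\sigma)$. By Cauchy's estimates, $\cn{\kappa_\zeta}{2}$ is at most $2^N$ times the supremum of $|\kappa_\zeta|$ on the polydisc of radius $4$. Therefore
\begin{equation}\label{eq:dom}
\cn{J(\zeta-\cdot)}{2}\le\cn{\kappa_\zeta}{2}^2\le C\sigma^{-N}e^{8rN/\sigma}w_+(\zeta)\le Ck^Ne^{0.08k}w_+(\zeta).
\end{equation}
The same bound holds in the state variables alone. Since $2^{-M}\le2e^{-0.17k}$, Lemma~\ref{le:trunc} gives~\eqref{eq:K1}. For $v(x)=J(z-x)$ we have $T^*v=J(z-x)+\beta^{-1}f(y)\cdot\nabla_zJ(z-x)$ and $\ip{\nu_0}{v}=(\nu_0*J)(z)$. Lemma~\ref{le:trunc} then gives~\eqref{eq:K2}.

By~\eqref{eq:dom}, the integral $\int P(y,\zeta)J(\zeta-y)\,d\zeta$ converges in the norm $\cn{\cdot}{1}$, so it commutes with $\Lt$. For real $y$ it equals the polynomial $\E P(y,y+S)$. This proves~\eqref{eq:K3}.
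\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:smooth}]
\textbf{Parts (a) and (d).} The lower bound on $\mu$ and part (d) follow from~\eqref{eq:K1} and~\eqref{eq:K2}, because $e^{-k/20}w_+\le\eta w$. The total mass is given by~\eqref{eq:K3}. The two marginal identities follow by exchanging $\Lt$ with the integral over $b$, as in the proof of~\eqref{eq:K3}.

\textbf{Part (b).} If $\deg p\le d$, then $\cn{p-p(\cdot+S)}{1}\le C(|S|+|S|^d)$. Moreover, $\E|S|^j\le C\sigma^j$ for $j\le2r-2$. So~\eqref{eq:K3} and Lemma~\ref{le:trunc} give
\begin{equation}\label{eq:mom}
\int\big[(p-p(\zeta))^j\big](\zeta)\,d\zeta\le C\sigma^j,\qquad j\in\{2,q\}.
\end{equation}
Fix $g\in\mathcal{G}$ and $\zeta$. We claim that $(g-g(\zeta))^q-g(\zeta)_-^q\in Q_M$. If $g(\zeta)\ge0$, this polynomial is a square. Otherwise put $u=-g(\zeta)>0$. By convexity, the univariate polynomial $(t+u)^q-u^q-qu^{q-1}t$ is nonnegative, hence a sum of squares. Substituting $t=g(y)$ and using $g\in Q_M$ proves the claim. Now~\eqref{eq:K1} yields
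\[
g(\zeta)_-^q\,\mu(\zeta)\le\big[(g-g(\zeta))^q\big](\zeta)+C\eta(1+|\zeta|)^{dq}w(\zeta).
\]
Integrating and summing over $g$ gives $\int\viol^q\mu\le Ck^{-q}$. Part (b) follows from~\eqref{eq:loj} and Jensen's inequality.

\textbf{Part (c).} The identity $\int[p]=L(p)$ is a case of~\eqref{eq:K3}. Applying~\eqref{eq:K1} to the squares $(p-p(\zeta)\pm\sigma)^2$ gives
\[
2\sigma\big|[p](\zeta)-p(\zeta)[1](\zeta)\big|\le\big[(p-p(\zeta))^2\big](\zeta)+\sigma^2[1](\zeta)+Ce^{-k/20}(1+|\zeta|)^{2d}w(\zeta).
\]
By~\eqref{eq:mom}, $\int|[p]-p[1]|\le C\sigma$, and so $\int|[p]-p\mu|\le C\sigma$. Comparing with a nearest point of $\Y$ shows that $|p-\bar p|\le C(\dist(\cdot,\Y)+\dist(\cdot,\Y)^d)$. Since $d\le q$, part (b) gives $\int|p-\bar p|\mu\le C\varepsilon$.

\textbf{Part (e).} Assumption~\ref{as:arch} and the identity $1\pm y^\alpha=\frac12(1\pm y^\alpha)^2+\frac12(1-y^{2\alpha})$ show that $B\pm f_i\in Q_M$ for some constant $B$. By~\eqref{eq:K1},
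\begin{equation}\label{eq:flux}
|\Phi_i|\le B\rho_0+Ce^{-k/20}w_+\le C\rho ,
\end{equation}
so $|F|\le C$.

The function $1/w$ is a polynomial of degree $2r-2$ in each variable. By~\eqref{eq:K3} and Lemma~\ref{le:trunc}, the integrals of $[1]/w$ and $\rho_0/w$ are at most $C$. By~\eqref{eq:K1} and~\eqref{eq:flux}, the functions $[1]/w$, $\rho_0/w$ and $\Phi_i/w$ therefore have $L^1$ norm at most $C$. Each is a polynomial times a finite linear combination of derivatives of $J$. Its Fourier transform is thus bounded by $C$ and supported in the cube of half-width $2r/\sigma\le k$. Fourier inversion gives $\mu/w\le Ck^N$, and bounds the derivatives of order at most two of $\rho/w$ and $\Phi/w$ by $Ck^{n+2}$.

The derivatives of $w$ of these orders are at most $Cw$, which gives the bounds for $\rho$ and $\Phi$. Differentiating $F\cdot(\rho/w)=\Phi/w$ twice and using $\rho/w\ge k^{-q}$ gives the bounds for $F$.
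\end{proof}

\section{The Guide and its Properties}\label{C}

\subsection{Proof of Lemma~\ref{le:occ}}
Let $G(z)=z+\Delta F(z)$ and $\gamma=e^{-\beta\Delta}$. Our parameters satisfy $\Delta K^3\le\eta$. By Proposition~\ref{pr:smooth}(e), $G$ is a diffeomorphism of $\R^n$, and $z'=G^{-1}(z)$ satisfies $|z'-z|\le C\Delta$ and $z'=z-\Delta F(z)+\mathcal{O}(K\Delta^2)$. The weight $w$ changes by a bounded factor over unit distances. Taylor expansion therefore shows that the push-forward of $\rho$ under $G$ has density
\[
G_\#\rho(z)=\frac{\rho(z')}{\det(I+\Delta\nabla F(z'))}=\rho(z)-\Delta\dv\Phi(z)+\mathcal{O}\big(K^3\Delta^2w(z)\big).
\]
Since $\gamma\Delta=(1-\gamma)/\beta+\mathcal{O}(\Delta^2)$, Proposition~\ref{pr:smooth}(d) gives the approximate Bellman flow equation
\begin{equation}\label{eq:flow}
\Big|\frac{\rho-\gamma G_\#\rho}{1-\gamma}-\nu_0*J\Big|\le C\eta w .
\end{equation}

We test~\eqref{eq:flow} against the value function of the guide, $u\triangleq(1-\gamma)\sum_{l\ge0}\gamma^l\varphi\circ G^l$. It satisfies $u-\gamma\,u\circ G=(1-\gamma)\varphi$, and $|u(z)|\le C(1+|z|)^q$ because $F$ is bounded. Hence
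\[
\int\varphi\rho=\int u\,\frac{\rho-\gamma G_\#\rho}{1-\gamma}=\int u\,(\nu_0*J)+\mathcal{O}(\eta).
\]
As $z_0$ has density $\nu_0*J$, the last integral equals $\Eb[\varphi(z)]$.\qed

\subsection{Proof of Proposition~\ref{pr:traj}}
Define $p^\sharp(z)\triangleq\rho(z)^{-1}\int\bar p(z,\Pi_\A b)\,\mu(z,b)\,db$. Then $p^\sharp(z_l)$ is the conditional mean of $\bar p(z_l,b_l)$ given $(x_0,z_0)$. Since $|b-\Pi_\A b|\le\dist((z,b),\Y)$, Proposition~\ref{pr:smooth}(b,c) gives
\begin{equation}\label{eq:sharp}
\int\Big|p^\sharp(z)\rho(z)-\int[p](z,b)\,db\Big|\,dz\le C\varepsilon .
\end{equation}
Thus $|\int p^\sharp\rho-L(p)|\le C\varepsilon$, and Lemma~\ref{le:occ} proves the first claim.

For $p=f$, inequality~\eqref{eq:sharp} reads $\int|f^\sharp-F|\rho\le C\varepsilon$. Also $\int\dist(z,\X)^q\rho\le C\varepsilon^q$ by Proposition~\ref{pr:smooth}(b). Since $\eta\le\varepsilon^q$, Lemma~\ref{le:occ} yields
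\begin{equation}\label{eq:two}
\Eb\big[|f^\sharp-F|(z)\big]\le C\varepsilon,\qquad\Eb\big[\dist(z,\X)^q\big]\le C\varepsilon^q .
\end{equation}
With $j=\lfloor t/\Delta\rfloor$ we can write
\[
z(t)-\xi(t)=S+\int_0^{j\Delta}(F-f^\sharp)(z(s))\,ds+\Delta\sum_{l<j}\big(f^\sharp(z_l)-\bar f(z_l,b_l)\big)+\mathcal{O}(\Delta).
\]
Given $(x_0,z_0)$, the third term is a martingale in $j$ with increments $\mathcal{O}(\Delta)$. By Doob's inequality, its maximal norm up to time $t$ has mean at most $C\sqrt{t\Delta}$. For any $H\ge0$, Fubini's theorem gives $\Eb[\int_0^tH]=\beta^{-1}\Eb[H]$. Together with~\eqref{eq:two} and $\E|S|\le C\sigma$, this shows
\begin{equation}\label{eq:supz}
\Eb\Big[\sup_{s\le t}|z(s)-\xi(s)|\Big]\le C\varepsilon .
\end{equation}
The bound on $\Eb[D]$ follows from~\eqref{eq:two}, \eqref{eq:supz} and Jensen's inequality.

Finally, let $\delta_l=\dist(z_l,\X)$. We have $\delta_0\le|S|$ and $|\delta_{l+1}-\delta_l|\le C\Delta$. By convexity, $\delta_{l+1}^{q+1}-\delta_l^{q+1}\le C\Delta\,\delta_{l+1}^q$. Summing gives
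\[
\sup_{s\le t}\dist(z(s),\X)^{q+1}\le|S|^{q+1}+C\int_0^{t+\Delta}\dist(z(s),\X)^q\,ds .
\]
By~\eqref{eq:two}, applying $\Eb$ to the right-hand side gives at most $C\varepsilon^q$. Jensen's inequality and~\eqref{eq:supz} now give the bound on $\Eb[D^*]$.\qed

\section{Proofs of Theorems~\ref{th:main} and~\ref{th:guard}}\label{D}
We need a discounted form of Gr\"onwall's estimate.

\begin{lemma}\label{le:gron}
Let $H\ge0$ satisfy $\Eb[H]\le C\epsilon$ with $0<\epsilon\le1/2$. Then
\[
\Eb\Big[\min\Big\{1,\int_0^te^{\Lambda(t-s)}H(s)\,ds\Big\}\Big]\le C\chi_\Lambda(\epsilon).
\]
\end{lemma}
\begin{proof}
If $\Lambda<\beta$, drop the minimum. Fubini's theorem then gives $\Eb[H]/(\beta-\Lambda)$. If $\Lambda\ge\beta$, then $e^{-\Lambda s}\le e^{-\beta s}$, so the inner integral has mean at most $C\epsilon e^{\Lambda t}$. It remains to compute $\int_0^\infty\beta e^{-\beta t}\min\{1,\epsilon e^{\Lambda t}\}\,dt$ by splitting at $t=\Lambda^{-1}\log(1/\epsilon)$.
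\end{proof}

\subsection{Proof of Theorem~\ref{th:main}}
With the guard off, $a(t)=b(t)$. The function $R(t)\triangleq|x(t)-\xi(t)|$ is Lipschitz and $R(0)=0$. For almost every $t$,
\[
R'\le|\bar f(x,b)-\bar f(z,b)|\le C(R+D).
\]
So $R'\le CD$ when $R\le D$. Suppose now that $R>D$, and let $\hat z$ be a point of $\X$ nearest to $z$. By~\eqref{eq:defect}, $|\hat z-z|\le D$ and $|\hat z-\xi|\le D$. Using~\eqref{eq:osl},
\begin{align*}
RR'&=\ip{\bar f(x,b)-\bar f(\hat z,b)}{x-\hat z}+\ip{\bar f(x,b)-\bar f(\hat z,b)}{\hat z-\xi}+\ip{\bar f(\hat z,b)-\bar f(z,b)}{x-\xi}\\
&\le\Lambda(R+D)^2+C(R+D)D+CDR\le\Lambda R^2+CDR .
\end{align*}
In both cases $R'\le\Lambda R+CD$. Hence
\[
|x(t)-z(t)|\le D(t)+C\int_0^te^{\Lambda(t-s)}D(s)\,ds .
\]
Proposition~\ref{pr:traj} and Lemma~\ref{le:gron} give $\Eb[\min\{1,|x-z|\}]\le C\chi_\Lambda(\varepsilon)$. We also have
\[
|\bar p(x,b)-\bar p(z,b)|\le C\min\{1,|x-z|\},\qquad\dist(x,\X)\le|x-z|+D .
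\]
The theorem now follows from the first two bounds of Proposition~\ref{pr:traj}.\qed

\subsection{Proof of Theorem~\ref{th:guard}}
\textbf{Admissibility.} Suppose that a period starts in $\X$. During the period, $x$ and each $g_i(x)$ change by $\mathcal{O}(\Delta)$. In a normal period all $g_i$ start above $1/k$, so they stay positive. In a backup period, those that start above $\lambda$ stay positive, and the others increase by~\eqref{eq:backup}. By induction, $x(t)\in\X$ for all $t$.

\textbf{Bounding the delay.} Let $\ell(t)$ be the time spent in backup periods up to $t$, and let $\tau(t)=t-\ell(t)$. We may generate the whole guide~\eqref{eq:guide} in advance. In normal periods we then have $a(t)=b(\tau(t))$. Put $R(t)\triangleq|x(t)-\xi(\tau(t))|$. In this step, constants depend only on the dynamics and the constraints.

Choose a constant $T_0\in(0,1]$ such that no $g_i(x(t))$ can change by more than $\lambda/2$ in time $T_0$. Consider a window $I=[t_0,t_0+T_0]$ and set $E\triangleq1/k+D^*(t_0+T_0)$. We have $R'\le C(R+E)$ in normal periods and $R'\le C$ in backup periods. So, for $t\in I$,
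\begin{equation}\label{eq:R}
R(t)\le R(t_0)+C\big(\ell(t)-\ell(t_0)\big)+C\int_{t_0}^t(R+E)\,ds .
\end{equation}
We claim that also
\begin{equation}\label{eq:ell}
\ell(t)-\ell(t_0)\le C\Big(R(t_0)+E+\int_{t_0}^tR\,ds\Big).
\end{equation}

This is trivial if $[t_0,t]$ contains no backup time. Otherwise let $t'$ be the supremum of those times, so that $\ell(t')=\ell(t)$. The constraint $g_i$ that triggered the corresponding backup period satisfies $g_i(x(t'))\le2/k$. For large $k$, it follows that $g_i\le\lambda$ at the start of every backup period that meets $I$. Let $\tilde g$ be a smooth compactly supported function equal to $g_i$ near $\X$, and define
\[
\psi(s)\triangleq\tilde g(x(s))-\tilde g(\xi(\tau(s))),\qquad s\in I .
\]
In backup periods $\tau$ is constant, so $\psi'\ge\lambda$ by~\eqref{eq:backup}. In normal periods, with $z,b,\xi$ evaluated at $\tau(s)$,
\[
|\psi'|=\big|\nabla\tilde g(x)\cdot\bar f(x,b)-\nabla\tilde g(\xi)\cdot\bar f(z,b)\big|\le C(R+E).
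\]
Moreover, $|\psi(t_0)|\le CR(t_0)$. The point $\xi(\tau(t'))$ is within $E$ of $\X$, where $\tilde g\ge0$, so $\psi(t')\le CE$. Integrating $\psi'$ over $[t_0,t']$ proves~\eqref{eq:ell}.

Let $U\triangleq R+\ell$. By~\eqref{eq:R}, \eqref{eq:ell} and Gr\"onwall's inequality, $\sup_IU\le C_1(U(t_0)+E)$ for a constant $C_1\ge2$. Define $\Lambda'\triangleq T_0^{-1}\log C_1$, which depends on neither $\beta$ nor $q$. Let $H\triangleq1/k+D^*$. Since $U(0)=0$ and $H$ is nondecreasing, for $t\in[jT_0,(j+1)T_0]$ we obtain
\begin{equation}\label{eq:U}
U(t)\le\sum_{i=0}^jC_1^{j+1-i}H((i+1)T_0)\le C\int_0^{t+2T_0}e^{\Lambda'(t+2T_0-s)}H(s)\,ds .
\end{equation}

\textbf{Comparing the occupancy measures.} By~\eqref{eq:U}, Proposition~\ref{pr:traj} and Lemma~\ref{le:gron}, with time shifted by $2T_0$,
\begin{equation}\label{eq:Ubound}
\Eb[\min\{1,U\}]\le C\chi_{\Lambda'}\big(\varepsilon^{q/(q+1)}\big).
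\end{equation}
Let $P\triangleq\int_0^\infty\beta e^{-\beta t}\,d\ell(t)$ be the discounted weight of the backup periods, and let $t_1\le\infty$ be the time at which $\ell$ reaches $1$. Integration by parts gives
\[
P\le\int_0^\infty\beta e^{-\beta t}\,d\min\{1,\ell\}+e^{-\beta t_1}\le(\beta+1)\int_0^\infty\beta e^{-\beta t}\min\{1,\ell(t)\}\,dt .
\]
Match each normal time $t$ of the plant with the time $\tau(t)$ of the guide. Since $e^{-\beta\tau(t)}\ge e^{-\beta t}$, we can give this pair the weight $\beta e^{-\beta t}\,dt$. Exactly mass $P$ is left unmatched on each side. On matched pairs the actions agree and the states differ by at most $U(t)+D^*(t)$. Therefore
\[
\big|\ip{\mu_{\pi_L}}{p}-\Eb[\bar p(z,b)]\big|\le C\,\Eb\big[\min\{1,U\}+D^*\big]+C\,\E P .
\]
By~\eqref{eq:Ubound} and Proposition~\ref{pr:traj}, $|\ip{\mu_{\pi_L}}{p}-L(p)|\le C\chi_{\Lambda'}(k^{-\theta q/(q+1)})$. This is at most $Ck^{-\alpha}$ as soon as $\frac{q}{q+1}\theta\min\{1,\beta/\Lambda'\}>\alpha$.\qed

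\section{Proof of Theorem~\ref{th:feedback}}\label{E}
Every period of $\hat a$ is a period of the loop in Algorithm~\ref{alg}, so it keeps the state in $\X$. Let $W(x)\triangleq\min_{\mathbf{b}\in\mathcal{B}}V(x,\mathbf{b})$. Let $\mathbf{b}$ be the minimizer selected at $x$, and let $x'$ be the state one period later. The unused part $\mathbf{b}'$ of the sequence is either $\mathbf{b}$ or its left shift, so $\mathbf{b}'\in\mathcal{B}$. Hence
\[
W(x)=\int_0^\Delta\beta e^{-\beta t}c(x(t),\hat a(x))\,dt+e^{-\beta\Delta}V(x',\mathbf{b}'),\qquad V(x',\mathbf{b}')\ge W(x').
\]
Since $W$ is bounded, iteration shows that the cost of $\hat a$ from $x$ is at most $W(x)$. In particular,
\begin{equation}\label{eq:W}
\rho_c^\star\le\ip{\mu_{\hat a}}{c}\le\ip{\nu_0}{W}.
\end{equation}

Consider first a library built from a single batch of $k^{n+1}$ draws, and fix $x\in\X$. There is a constant $C_2$, independent of $x$, such that $J(z-x)\le C_2k^nw(z)$ for all $z$. For the analysis only, accept each drawn point $z_0$ with probability $J(z_0-x)/(C_2k^nw(z_0))$. Some point is accepted except with probability $e^{-k/C_2}$. Conditionally on this event, the sequence generated from the first accepted point has the law of $(b_l)$ in~\eqref{eq:guide} given $x_0=x$.

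The replacement of the tail takes effect no earlier than time $\beta^{-1}\log k$, so it changes $V$ by at most $C/k$. Integrating over $x\sim\nu_0$ and applying Corollary~\ref{cor:minimax} gives
\[
\E\ip{\nu_0}{W}\le\ip{\mu_{\pi_L}}{c}+C/k\le\rho_c^\star+C\varepsilon_k .
\]
By~\eqref{eq:W}, the variable $\ip{\nu_0}{W}-\rho_c^\star$ is nonnegative. By Markov's inequality, it is at most $2C\varepsilon_k$ with probability at least $1/2$. The full library is the union of $\lceil\log_2(1/\delta)\rceil$ independent batches, and enlarging the library can only decrease $W$. The claim follows from~\eqref{eq:W}.\qed

\section{Proof of Theorem~\ref{th:lower}}\label{F}
The first assertions follow from the form of the constraints, $f(\pm1)=0$ and $f'\le\Lambda$. We use the standard device of two distributions with matching moments. With $R=e^{\Lambda t}$, every trajectory satisfies $|x(t)|=H_R(x_0)$, where
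\begin{equation}\label{eq:HR}
H_R(x)=\frac{R|x|}{\sqrt{1+(R^2-1)x^2}}=\frac{R}{\pi}\int_0^{1/(R^2-1)}\frac{x^2}{x^2+u}\,\frac{du}{\sqrt{u\,(1-(R^2-1)u)}},\qquad R>1 .
\end{equation}
The second equality follows from $\int_0^1\frac{dv}{(s+v)\sqrt{v(1-v)}}=\frac{\pi}{\sqrt{s(1+s)}}$. The input $a\equiv-\operatorname{sign}x_0$ is optimal, and its cost is $V^\star(x_0)=-\int_0^\infty\beta e^{-\beta t}H_{e^{\Lambda t}}(x_0)\,dt$.

\textbf{Two initial distributions.} Let $\mathcal{K}(\phi)=\sum_j\widehat{\mathcal{K}}(j)e^{\mathrm{i}j\phi}\ge0$ be the Fej\'er kernel, with $\widehat{\mathcal{K}}(j)=\max\{1-|j|/k,0\}$. Let $\nu_0$ be the law of $\pm\sin(\phi/2)$, where the sign is uniform and independent of $\phi$, and $\phi$ takes the values $\pi l/k$, $0\le l<2k$, with probabilities $\mathcal{K}(\phi)/(2k)$. Define $\nu_0'$ in the same way on the shifted grid $\pi(l+\frac12)/k$.

Both grids integrate trigonometric polynomials of degree less than $2k$ exactly. An even polynomial of degree at most $2k$ in $\sin(\phi/2)$ has degree at most $k$ in $\phi$, and $\mathcal{K}$ has degree $k-1$. So $\nu_0$ and $\nu_0'$ are probability measures with the same moments up to degree $2k$.

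Let $L$ be integration against the optimal occupancy measure for $\nu_0'$. Then $L$ satisfies~\eqref{eq:relax} for $\nu_0$ as well. Every controller started from $\nu_0$ has
\begin{equation}\label{eq:gap}
\ip{\mu_\pi}{c}-L(c)\ge\ip{\nu_0-\nu_0'}{V^\star}=\int_0^\infty\beta e^{-\beta t}\ip{\nu_0'-\nu_0}{H_{e^{\Lambda t}}}\,dt .
\end{equation}

\textbf{Bounding the gap.} The means of $e^{\mathrm{i}j\phi}$ on the first and the second grid differ by
\[
d_j=2\sum_{l\text{ odd}}\widehat{\mathcal{K}}(j-2kl)\ge0,\qquad\text{and}\qquad\sum_{k<j<3k}d_j\ge2k .
\]
For $u>0$, the Poisson kernel gives
\[
\frac{u}{u+\sin^2(\phi/2)}=\sqrt{\frac{u}{1+u}}\sum_{j\in\mathbf{Z}}\varrho^{|j|}e^{\mathrm{i}j\phi},\qquad\varrho=\big(\sqrt{1+u}-\sqrt u\big)^2\ge e^{-2\sqrt u}.
\]
Consequently,
\[
\Big\langle\nu_0'-\nu_0,\frac{x^2}{x^2+u}\Big\rangle=\sqrt{\frac{u}{1+u}}\sum_j\varrho^{|j|}d_j .
\]
This is nonnegative for every $u>0$, and at least $e^{-6}k\sqrt u$ for $u\le k^{-2}$. By~\eqref{eq:HR}, $\ip{\nu_0'-\nu_0}{H_R}$ is nonnegative for every $R>1$, and at least $e^{-6}R/(\pi k)$ for $1<R\le k$. The right-hand side of~\eqref{eq:gap} is therefore at least
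\[
\frac{e^{-6}\beta}{\pi k}\int_0^{\Lambda^{-1}\log k}e^{(\Lambda-\beta)t}\,dt\ge C^{-1}\chi_\Lambda(1/k),
\]
which completes the proof.\qed

\section{Future Directions}\label{G}
\begin{itemize}
\item \emph{The exponent under state constraints.} The number $\Lambda'$ comes from a crude estimate over short windows. We do not know whether it can be replaced by the expansion rate $\Lambda$.
\item \emph{Numerical implementation.} Our analysis assumes exactly feasible pseudo-moments and exact arithmetic. The period $\Delta$ is chosen to keep the proofs short and is far too small for practical use. A variant that is effective at low orders would be valuable.
\item \emph{Stochastic dynamics.} For controlled diffusions the guide would have to share the noise of the plant, and the smoothing would have to reproduce the diffusion matrix as well as the drift. We leave this extension open.
\end{itemize}

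\end{document}
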